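\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem,hyperref}
\usepackage[toc,page]{appendix}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indi}[1]{\mathds{1}_{#1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Which models does local privacy make regular?\\ A characterization and its consequences for efficiency}
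\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Amorino and Gloter observed that the uniform model, which is not regular, becomes differentiable in quadratic mean at almost every parameter under $\alpha$-local differential privacy ($\alpha$-LDP). We determine all the dominated models with this property, for a parameter of any dimension. Every $\alpha$-LDP mechanism makes a model regular almost everywhere if and only if the probability of each event is almost everywhere differentiable. The proof relies on Grothendieck's inequality, and no condition on total variation distances alone can give such a characterization. For a real and identifiable parameter, we show without further assumptions that two rounds of interaction attain the inverse of the optimal Fisher information almost everywhere. This variance is optimal at almost every point where the model moves at finite speed in total variation. For the uniform law on $(0,\theta)$ and any $\alpha$, the asymptotic minimax constant for $\log\theta$ is $e^\alpha/(e^\alpha-1)^2$. Without interaction it is multiplied by a factor which is at most $4$, and which tends to $4$ as the range of the parameter grows.
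\end{abstract}
\noindent\textit{MSC2020 subject classifications: Primary 62F12, 68P27; secondary 62B15, 46G05}

\tableofcontents

\section{Introduction}

Under local differential privacy, each individual randomizes his or her own observation, and the statistician only sees the result. The model that matters for inference is therefore the image of the original one under a Markov kernel. The statistician chooses this kernel, subject to a constraint whose strength is set by a parameter $\alpha>0$.

The effect of this constraint on rates of convergence has been studied in depth since \cite{DJW}. Rohde and Steinberger \cite{RS} showed that, for a large class of problems, the rate is governed by the total variation distance rather than by the Hellinger distance. Duchi and Ruan \cite{DR} identified the local minimax risk, up to numerical constants, in models that are differentiable in $L^1$.

The theory of exact constants has been built for regular models, that is, models which are differentiable in quadratic mean (DQM). Bounds on the Fisher information appear in \cite{BCO}. Steinberger \cite{Ste} proved that privacy mechanisms preserve the DQM property. For a real parameter and under additional regularity conditions, he also proved that the best asymptotic variance is the inverse of the largest Fisher information a mechanism can retain. This information is studied in \cite{KS,AG,AG2} by means of the extremal mechanisms of \cite{KOV}.

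Our starting point is an observation of Amorino and Gloter \cite[Section 5.2]{AG}. The uniform law on $(0,\theta)$ is nowhere DQM, and nowhere differentiable in $L^1$. Yet its image under any $\alpha$-LDP mechanism is DQM at almost every $\theta$. Thus privacy can create regularity. We ask \emph{in which models this happens, and whether the theory of efficiency extends to them}. To our knowledge, the question has not been considered before.

\subsection{Our contribution}

Theorem \ref{thm: reg} answers the first part of the question. For any dominated model $(P_\theta)$ indexed by an open subset of $\R^d$,
\[
\begin{array}{c}\text{every $\alpha$-LDP image of the model}\\ \text{is DQM almost everywhere}\end{array}
\iff
\begin{array}{c}\text{for every event $A$, the map $\theta\mapsto P_\theta(A)$}\\ \text{is differentiable almost everywhere.}\end{array}
\]
The condition on the right is purely qualitative. Its null set may depend on $A$, and no bound on the derivatives is required. We show that it nevertheless forces a bound in measure which is uniform over all mechanisms. As a consequence, no non-interactive procedure converges faster than $n^{-1/2}$ on a set of positive measure (Corollary \ref{cor: barrier}).

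The uniform model is Lipschitz in total variation, and one could expect this to explain the phenomenon. It does not. A location model with compactly supported density $f$ on $\R$ is regularized if and only if $\xi\widehat f(\xi)$ is bounded (Proposition \ref{prop: location}). This yields two models with identical total variation distances, of which only one is regularized.

Theorem \ref{thm: eff} addresses efficiency when $d=1$. In every identifiable model satisfying the above condition, a two-round procedure is regular at almost every $\theta$, with asymptotic variance equal to the inverse of the optimal Fisher information. A matching lower bound, valid for all sequentially interactive procedures, holds at almost every point where the speed of the model in total variation is finite. This restriction cannot be removed. Up to a null set, the theorem extends the efficiency bound of \cite{Ste} and the high-privacy equivalent of \cite[Theorem 2]{AG} to models that have no score function.

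Finally, we return to the uniform law. The information bound of \cite{AG} is sharp as $\alpha\to0$, and the estimator proposed there needs a good preliminary value of $\theta$ to approach it. Theorem \ref{thm: unif} gives the sharp constant for every $\alpha$. It also shows that a mechanism using no preliminary value loses at most a factor $4$, and that $4$ is the best possible constant for every $\alpha$.

Several of our tools have a history. That absolutely summing operators improve vector-valued functions goes back to Diestel \cite{Die}. Lemma \ref{lem: Groth} is a quantitative form of Maurey's extension of Grothendieck's theorem to operators with values in $L^0$ \cite{Mau}. In local privacy, Grothendieck's inequality was used in \cite{ENU} to obtain lower bounds for linear queries. Lemma \ref{lem: diff} is a version of metric differentiability \cite{Amb,Kir}. We prove the forms that we need.

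\medskip
Section \ref{s: pb} sets the notation. The main results are in Sections \ref{s: reg} and \ref{s: eff}, and the examples in Section \ref{s: ex}. Appendix \ref{s: tools} contains the tools from functional analysis, and Appendix \ref{s: proofs} the remaining proofs.

\section{Problem formulation}\label{s: pb}

All $\sigma$-fields on sample and output spaces are countably generated. Let $\Theta\subset\R^d$ be open, and let $\cP=(P_\theta)_{\theta\in\Theta}$ be a model on a space $\cX$. We assume throughout that $P_\theta=p_\theta\,\nu$, where $\nu$ is a probability and $(\theta,x)\mapsto p_\theta(x)$ is measurable. We write $P_\theta v=\int v\,dP_\theta$, and $\|\cdot\|_1$ for the norm of the separable space $L^1(\nu)$. We fix a probability $\lambda$ on $\Theta$ which is equivalent to the Lebesgue measure. The Hellinger distance is normalized by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $|P(B)-P'(B)|\le H(P,P')$ for any event $B$.

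A Markov kernel $Q$ from $\cX$ to some space $\cZ$ belongs to the set $\cQ_\alpha$ of $\alpha$-LDP mechanisms if $Q(B\mid x)\le e^\alpha Q(B\mid x')$ for all $B,x,x'$. The public model is $Q\circ\cP=(QP_\theta)_{\theta\in\Theta}$. We set
\[
\kappa_\alpha=\frac{(e^\alpha-1)^2}{e^\alpha},\qquad \tau_\alpha=\frac{e^\alpha-1}{e^\alpha+1}.
\]
To an event $A$ corresponds the two-point extremal mechanism $Q^A\in\cQ_\alpha$, with values in $\{0,1\}$:
\begin{equation}\label{eq: QA}
Q^A(\{1\}\mid x)=\frac{1}{1+e^\alpha}+\tau_\alpha\indi{A}(x),\qquad Q^AP_\theta(\{1\})=\frac1{1+e^\alpha}+\tau_\alpha P_\theta(A).
\end{equation}
For a general mechanism we use the following normalization, which is the first step of the factorization in \cite{AG}.

\begin{lem}\label{lem: repr}
Any $Q\in\cQ_\alpha$ can be written $Q(dz\mid x)=r_x(z)\mu(dz)$, where $r:\cX\times\cZ\to[1,e^\alpha]$ is measurable and $e^{-\alpha}\le\mu(\cZ)\le1$. The $\mu$-density of $QP_\theta$ is $\widetilde p_\theta=P_\theta r\in[1,e^\alpha]$, and
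\begin{equation}\label{eq: repr}
\|r_x-1\|^2_{L^2(\mu)}\le\kappa_\alpha,\qquad 2H(QP_\theta,QP_\eta)\le\|\widetilde p_\theta-\widetilde p_\eta\|_{L^2(\mu)}.
\end{equation}
\end{lem}

\begin{proof}
Fix $x_0$ and let $\vartheta=Q(\cdot\mid x_0)$. As the $\sigma$-field of $\cZ$ is countably generated, the measures $Q(\cdot\mid x)$ have jointly measurable $\vartheta$-densities $q_x$. Let $\underline q$ be the $\vartheta$-essential infimum of the family $(q_x)_x$. For each $x$, the privacy constraint gives $e^{-\alpha}q_x\le\underline q\le q_x$ a.e., and in particular $\underline q\ge e^{-\alpha}$. Take $\mu=\underline q\,\vartheta$ and $r_x=1\vee(q_x/\underline q)\wedge e^\alpha$. The bounds on $\mu(\cZ)$ follow from $\int r_x\,d\mu=1$, and $\int(r_x-1)^2d\mu\le(e^\alpha-1)(1-\mu(\cZ))\le\kappa_\alpha$. The last inequality holds because $\widetilde p_\theta,\widetilde p_\eta\ge1$.
\end{proof}

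Since $\widetilde p_\theta\ge1$, the model $Q\circ\cP$ is DQM at $\theta$ exactly when $\eta\mapsto\sqrt{\widetilde p_\eta}\in L^2(\mu)$ is Fr\'echet differentiable at $\theta$. The derivative is then $\frac12s_\theta\sqrt{\widetilde p_\theta}$, where $s_\theta$ is the score, and the variance of $s_\theta(Z)$ is the Fisher information $\cI_\theta(Q\circ\cP)$. For bounded $g$, the map $\eta\mapsto\int g\,d(QP_\eta)$ is then differentiable at $\theta$, with gradient $\Cov_\theta(g(Z),s_\theta(Z))$.

We introduce the private Hellinger distance
\[
\rho_\alpha(\theta,\eta)=2\sup_{Q\in\cQ_\alpha}H(QP_\theta,QP_\eta).
\]
From \eqref{eq: QA}, and from \eqref{eq: repr} together with $|\widetilde p_\theta-\widetilde p_\eta|\le\frac12(e^\alpha-1)\|p_\theta-p_\eta\|_1$, we get
\begin{equation}\label{eq: rho TV}
\tau_\alpha\|p_\theta-p_\eta\|_1\le\rho_\alpha(\theta,\eta)\le\frac{e^\alpha-1}2\|p_\theta-p_\eta\|_1 .
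\end{equation}

Let $X_1,\dots,X_n$ be i.i.d.\ with law $P_\theta$. In a \emph{sequentially interactive} procedure, $Z_i$ is drawn from $X_i$ by a mechanism of $\cQ_\alpha$ which depends measurably on $Z_1,\dots,Z_{i-1}$, and an estimator is computed from $(Z_1,\dots,Z_n)$. We denote the law of this vector by $\PP_\theta$. The procedure is \emph{non-interactive} if its mechanisms $Q_1,\dots,Q_n$ are fixed in advance. It has \emph{two rounds} if they are fixed in advance for a first group of individuals, and depend only on the outputs of this group for the others.

Integrating out $z_n,\dots,z_1$ in the affinity $1-H^2/2$, and using $\prod(1-u_i)\ge1-\sum u_i$ for $u_i\in[0,1]$, we obtain
\begin{align}
H^2(\PP_\theta,\PP_\eta)&\le\tfrac n4\,\rho_\alpha(\theta,\eta)^2&&\text{in the sequentially interactive case,}\label{eq: SI}\\
H^2(\PP_\theta,\PP_\eta)&\le n\,H^2(\overline QP_\theta,\overline QP_\eta)&&\text{in the non-interactive case.}\label{eq: NI}
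\end{align}
Here $\overline Q\in\cQ_\alpha$ draws $i$ uniformly in $\{1,\dots,n\}$, and releases $i$ together with an output of $Q_i$.

\section{Main results: Regularization}\label{s: reg}

\begin{thm}\label{thm: reg}
Let $d\ge1$ and $\alpha>0$. The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every event $A$, the map $\theta\mapsto P_\theta(A)$ is differentiable almost everywhere.
\item For every $Q\in\cQ_\alpha$, the model $Q\circ\cP$ is DQM almost everywhere.
\item The functions $\Lambda_Q(\theta)=\sup_{\eta\ne\theta}H(QP_\eta,QP_\theta)/|\eta-\theta|$ satisfy
\[
\lim_{L\to\infty}\ \sup_{Q\in\cQ_\alpha}\lambda(\Lambda_Q>L)=0 .
\]
\end{enumerate}
\end{thm}

\begin{df}
A model satisfying these conditions is called \emph{privately regular}.
\end{df}

By (i), this notion does not depend on $\alpha$, and it can be tested on the two-point extremal mechanisms alone. By Rademacher's theorem, it includes every model that is locally Lipschitz in total variation. When $d=1$, it includes every model in which the probabilities of events have locally bounded variation.

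\begin{rem}
Let us explain where the difficulty lies. For an extremal mechanism, $\widetilde p_\theta(z)$ is an affine function of the probability of an event which depends on $z$. Condition (i) and Fubini's theorem then give the differentiability of $\widetilde p_\theta(z)$ for almost every $(\theta,z)$. They say nothing about the integrability in $z$ of the derivative or of the difference quotients. In the uniform model these quotients are bounded, but Section \ref{ss: location} contains a privately regular model in which $\|p_{\theta+h}-p_\theta\|_1/|h|\to\infty$ at every $\theta$.
\end{rem}

The missing control comes from a maximal inequality. For a bounded measurable map $v$ from $\cX$ to a separable Hilbert space, let
\[
\cM v(\theta)=\sup_{\eta\in\Theta,\ \eta\ne\theta}\frac{\|P_\eta v-P_\theta v\|}{|\eta-\theta|}.
\]

\begin{prop}\label{prop: max}
Under (i), we have $\lim_{L\to\infty}\sup_v\lambda(\cM v>L)=0$, where the supremum is over all measurable maps from $\cX$ to the unit ball of a separable Hilbert space.
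\end{prop}

The proof is in Appendix \ref{ss: proof max}. A category argument first gives the result for indicator functions. It uses that indicators can converge weakly-$\star$ to functions with intermediate values, the same fact which prevents the set of extremal points in \cite{AG} from being closed. Grothendieck's inequality then takes us from indicators to Hilbert-valued maps.

\begin{proof}[Proof of Theorem \ref{thm: reg}]
Assume (i), and let $Q\in\cQ_\alpha$. By Lemma \ref{lem: repr}, the map $v(x)=\kappa_\alpha^{-1/2}(r_x-1)$ takes values in the unit ball of $L^2(\mu)$, and $2\Lambda_Q\le\sqrt{\kappa_\alpha}\,\cM v$. Hence (iii) follows from Proposition \ref{prop: max}.

Under (iii), each $\Lambda_Q$ is finite almost everywhere. Lemma \ref{lem: diff}, applied to the single map $\theta\mapsto\sqrt{\widetilde p_\theta}$, gives (ii). Finally, (ii) for the mechanism $Q^A$ gives (i), by \eqref{eq: QA}.
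\end{proof}

Property (ii) concerns one mechanism at a time. The uniformity in (iii) allows the mechanisms to vary with the individual and with the sample size.

\begin{cor}\label{cor: barrier}
If $\cP$ is privately regular, then
\[
\lim_{\eps\to0}\ \sup\int_\Theta\PP_\theta\big(\sqrt n\,|\widehat\theta_n-\theta|\le\eps\big)\,\lambda(d\theta)=0,
\]
where the supremum is over all $n\ge1$ and all non-interactive $\alpha$-LDP procedures.
\end{cor}

\begin{proof}
Let $g(\theta)$ be the integrand, extended by zero outside $\Theta$. Fix an integer $k$, a level $L$ and a unit vector $u$, and set $u_j=3j\eps u/\sqrt n$ for $1\le j\le k$. If $\Lambda_{\overline Q}(\theta)\le L$ and $\theta+u_j\in\Theta$, then $H(\PP_{\theta+u_j},\PP_\theta)\le3kL\eps$ by \eqref{eq: NI}. The $k$ events $\{\sqrt n|\widehat\theta_n-\theta-u_j|\le\eps\}$ are disjoint. Therefore
\[
\frac1k\sum_{j=1}^kg(\theta+u_j)\le\frac1k+3kL\eps\qquad\text{whenever }\Lambda_{\overline Q}(\theta)\le L .
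\]
We integrate with respect to $\lambda$, whose Lebesgue density on $\R^d$ we call $\omega$, and get
\[
\int g\,d\lambda\le\frac1k+3kL\eps+\sup_{Q\in\cQ_\alpha}\lambda(\Lambda_Q>L)+\sup_{|h|\le3k\eps}\int|\omega(\theta-h)-\omega(\theta)|\,d\theta .
\]
It remains to let $\eps\to0$, and then $k,L\to\infty$.
\end{proof}

\section{Main results: Efficiency}\label{s: eff}

In this section $d=1$ and $\cP$ is privately regular. The function $\theta\mapsto\cI_\theta(Q\circ\cP)$ is defined outside a null set which depends on $Q$. We therefore define the \emph{optimal Fisher information} $\cJ_\alpha:\Theta\to[0,\infty]$ as the essential supremum of these functions over $Q\in\cQ_\alpha$. It is the smallest measurable function, up to null sets, that dominates each of them almost everywhere. It is also the supremum of a countable subfamily. The points of finite speed form the set
\[
\Theta_0=\Big\{\theta\in\Theta:\ \limsup_{h\to0}\|p_{\theta+h}-p_\theta\|_1/|h|<\infty\Big\}.
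\]

\begin{thm}\label{thm: eff}
Let $d=1$ and $\alpha>0$, and assume that $\cP$ is privately regular.
\begin{enumerate}
\item Assume that $\theta\mapsto P_\theta$ is injective. There exists a sequence of two-round $\alpha$-LDP procedures such that, for almost every $\theta$ with $\cJ_\alpha(\theta)>0$ and every sequence $\theta_n=\theta+O(n^{-1/2})$,
\[
\sqrt n\,(\widehat\theta_n-\theta_n)\xrightarrow{\ \mathcal L\ }\cN\big(0,\cJ_\alpha(\theta)^{-1}\big)\qquad\text{under }\PP_{\theta_n}.
\]
When $\cJ_\alpha(\theta)=\infty$, the limit is the Dirac mass at $0$.
\item For almost every $\theta\in\Theta_0$, every $c>0$ and every sequence of sequentially interactive $\alpha$-LDP procedures,
\begin{equation}\label{eq: LAM}
\liminf_{n\to\infty}\ \sup_{|\eta-\theta|\le c/\sqrt n}\E_\eta\Big[n(\widehat\theta_n-\eta)^2\wedge4c^2\Big]\ge\frac1{\cJ_\alpha(\theta)+\pi^2/c^2}.
\end{equation}
\item For almost every $\theta\in\Theta_0$, the speed $V(\theta)=\lim_{h\to0}\|p_{\theta+h}-p_\theta\|_1/|h|$ exists, and
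\begin{equation}\label{eq: formula}
\cJ_\alpha(\theta)=\lim_{h\to0}\frac{\rho_\alpha(\theta,\theta+h)^2}{h^2},\qquad \tau_\alpha^2\,V(\theta)^2\le\cJ_\alpha(\theta)\le\frac{(e^\alpha-1)^2}4\,V(\theta)^2 .
\end{equation}
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{ss: proof eff}. For the procedures of Point 1, the left-hand side of \eqref{eq: LAM} is at most $\cJ_\alpha(\theta)^{-1}$. Letting $c\to\infty$, we see that in an identifiable model $\cJ_\alpha(\theta)^{-1}$ is the exact local asymptotic minimax risk at almost every $\theta\in\Theta_0$.

\begin{rem}
Both bounds in \eqref{eq: formula} are equivalent to $\alpha^2V(\theta)^2/4$ as $\alpha\to0$. In a DQM model, $\Theta_0=\Theta$ and $V$ is the $L^1$ information of \cite{DR}, so we recover the equivalent of \cite[Theorem 2]{AG} almost everywhere. For fixed $\alpha$, the identity in \eqref{eq: formula} reduces the computation of $\cJ_\alpha$ to a problem with two simple hypotheses. On finite alphabets, the optimal mechanisms for that problem are described in \cite{KOV,GNCI}.
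\end{rem}

\begin{rem}
The procedures of Point 1 come from a non-explicit selection argument, and their convergence is not claimed to be uniform over $\Theta$. Two rounds cannot be replaced by one (Sections \ref{ss: location} and \ref{ss: unif}), and $\Theta_0$ cannot be replaced by $\Theta$ in Point 2 (Section \ref{ss: jump}).
\end{rem}

\section{Examples of application}\label{s: ex}

\subsection{Application to location models}\label{ss: location}

\begin{prop}\label{prop: location}
Let $f$ be a compactly supported probability density on $\R$, and let $\widehat f(\xi)=\int e^{i\xi x}f(x)dx$. The model $P_\theta(dx)=f(x-\theta)dx$, $\theta\in\R$, is privately regular if and only if $\sup_\xi|\xi\widehat f(\xi)|<\infty$.
\end{prop}

\begin{proof}
Assume that the supremum is finite. When $\theta$ ranges over a bounded interval, $P_\theta(A)$ is unchanged if we intersect $A$ with a large compact set. Thus we may take $A$ bounded. The continuous function $\theta\mapsto P_\theta(A)$ then has a Fourier transform of modulus $|\widehat f|\,|\widehat{\indi A}|$, with $\widehat{\indi A}\in L^2(\R)$. So it belongs to the Sobolev space $H^1(\R)$, and it is differentiable almost everywhere.

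Conversely, let $v_\xi(x)=e^{i\xi x}$, seen as a unit vector of $\R^2$. Then $P_\theta v_\xi=e^{i\xi\theta}\widehat f(\xi)$, and $\cM v_\xi\ge|\xi\widehat f(\xi)|$ everywhere. If the model is privately regular, Proposition \ref{prop: max} bounds this quantity uniformly in $\xi$.
\end{proof}

Let $Y$ be the product of two independent uniform variables on $[-1,1]$, and consider the two models
\[
X=\theta+Y\qquad\text{and}\qquad X=\theta+2|Y| .
\]
The noise densities are $f_1(x)=\frac12\log(1/|x|)$ on $(-1,1)$ and $f_2(x)=\frac12\log(2/x)$ on $(0,2)$. The first is symmetric and unimodal, and the second decreases on $(0,\infty)$. In both models, we deduce that $\|p_\theta-p_\eta\|_1=2\,\mathrm{Prob}(2|Y|\le|\theta-\eta|)$ for all $\theta,\eta$. On the other hand, integration by parts gives
\[
\xi\widehat f_1(\xi)=\int_0^\xi\frac{\sin u}u\,du,\qquad\xi\,\mathrm{Im}\widehat f_2(\xi)=\frac12\int_0^{2\xi}\frac{1-\cos u}u\,du .
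\]
Only the first of these functions is bounded. Hence \emph{the two models are isometric in total variation, and only the first is privately regular}.

The first model also shows that interaction can change the rate in a privately regular model. For rational $c\ne\theta$, the mechanism $Q^{(-\infty,c]}$ has Fisher information at least $4\tau_\alpha^2f_1(c-\theta)^2$. Thus $\cJ_\alpha=\infty$ almost everywhere, although each mechanism has finite information almost everywhere. By Theorem \ref{thm: eff}, two rounds achieve $\sqrt n(\widehat\theta_n-\theta)\to0$ in probability for almost every $\theta$. By Corollary \ref{cor: barrier}, non-interactive procedures can achieve this only on a null set.

\subsection{A model with no information and a fast rate}\label{ss: jump}

The next example is in the spirit of the pointer-chasing problems of \cite{JMR}. Let $\nu$ be the law of independent symmetric signs $(x_{j,k})$, with $j\ge1$ and $0\le k<2^j$. For $\theta\in(0,1)$, set
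\[
p_\theta(x)=1+\frac12\sum_{j\ge1}2^{-3j/4}\,x_{j,\lfloor2^j\theta\rfloor}>0 .
\]
If $|f|\le1$, the $j$-th term of the series for $P_\theta f$ is a step function of $\theta$. By the Cauchy--Schwarz and Bessel inequalities, its variation is at most $2^{-3j/4}\sum_k|\int fx_{j,k}\,d\nu|\le2^{-j/4}$. So $\theta\mapsto P_\theta f$ is a pure jump function of bounded variation, and its derivative vanishes almost everywhere. The model is privately regular. For any mechanism, the score is orthogonal to a countable dense family of bounded functions at almost every $\theta$, and hence $\cJ_\alpha=0$ almost everywhere.

Now suppose that $k=\lfloor2^{j-1}\theta\rfloor$ is known. The event $A=\{x_{j,2k}=1\}$ has probability $\frac12+\frac142^{-3j/4}$ if $\lfloor2^j\theta\rfloor=2k$, and $\frac12$ otherwise. By Hoeffding's inequality, $O(2^{3j/2}\log n)$ outputs of $Q^A$ determine $\lfloor2^j\theta\rfloor$ with error probability at most $n^{-3}$. Reading the digits of $\theta$ one after the other, we obtain a mean squared error $O((n^{-1}\log n)^{4/3})$, uniformly in $\theta$. In this model, \eqref{eq: LAM} fails almost everywhere.

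\subsection{Application to the uniform law}\label{ss: unif}

Let $P_\theta$ be the uniform law on $(0,\theta)$, and let $0<a<b$. Since $\theta$ is a scale parameter, we consider the normalized minimax risks
\[
\cR_n=\inf\ \sup_{\theta\in[a,b]}n\,\E_\theta\big[(\log\widehat\theta_n-\log\theta)^2\big].
\]
We write $\cR_n^{\rm SI}$ or $\cR_n^{\rm NI}$ according to whether the infimum is over the sequentially interactive or the non-interactive $\alpha$-LDP procedures.

\begin{thm}\label{thm: unif}
Let $\alpha>0$ and $0<a<b$.
\begin{enumerate}
\item We have $\cJ_\alpha(\theta)=\kappa_\alpha/\theta^2$ almost everywhere, and $\lim_n\cR_n^{\rm SI}=1/\kappa_\alpha$.
\item We have
\[
\frac4{\kappa_\alpha}\Big(1+\frac{1+e^\alpha}{\log(b/a)}\Big)^{-1}\le\liminf_n\cR_n^{\rm NI}\le\limsup_n\cR_n^{\rm NI}\le\frac4{\kappa_\alpha}.
\]
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{ss: proof unif}. Point 1 improves the bound $(e^\alpha-1)^2/\theta^2$ of \cite{AG} by the factor $e^\alpha$. It shows that their threshold mechanism, once tuned by a first round, is efficient at every privacy level. Without a first round, that mechanism must use a threshold at most $a$, and its worst-case risk grows at least like $(b/a)^2$.

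\begin{rem}
The upper bound in Point 2 is approached, for large $k$, by the extremal mechanism
\begin{equation}\label{eq: wheel}
Z=k\log X+W\pmod 1,\qquad W\sim\gamma(z)dz,\quad\gamma=\frac{1+e^\alpha}{2e^\alpha}\Big(1+(e^\alpha-1)\indi{[0,\frac1{1+e^\alpha})}\Big),
\end{equation}
where $W$ is independent of $X$ and takes values in $\R/\mathbb Z$. The fast oscillation averages out the bulk of the law, while the sensitivity to the moving endpoint survives. Periodic queries replace a first round in other problems \cite{JKMW,Mia}. Noise favouring an arc of the circle, and the proportion $1/(1+e^\alpha)$, are familiar from frequency estimation \cite{Wan,YB}.
\end{rem}

\begin{appendices}

\section{Functional analysis tools}\label{s: tools}

We use the following classical results, in addition to the theorems of Baire and Lusin.
\begin{itemize}
\item \emph{Grothendieck's inequality}, with Krivine's bound on the constant \cite{Pis}. For a finite real matrix $(b_{ij})$ and vectors $u_j$ in the unit ball of a real Hilbert space,
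\[
\sum_i\Big\|\sum_jb_{ij}u_j\Big\|\le2\max_{s_j=\pm1}\sum_i\Big|\sum_jb_{ij}s_j\Big| .
\]
By uniform approximation, the sum over $i$ may be replaced by an integral with respect to a probability, when the coefficients are bounded measurable functions.
\item \emph{Lyapunov's theorem.} The range of a finite atomless $\R^k$-valued measure is convex.
\item \emph{The theorems of Kirszbraun and Rademacher} \cite{BL}. A Lipschitz map from a subset of $\R^d$ to a Hilbert space extends to $\R^d$ with the same constant, and the extension is Fr\'echet differentiable almost everywhere.
\end{itemize}

\subsection{Grothendieck's inequality in measure}

The proof of the next lemma selects a weight by maximizing a logarithmic functional, a device in the style of Lewis' change of density \cite{Lew}.

\begin{lem}\label{lem: Groth}
Let $a:\Theta\to\R^N$ be measurable and $R,\eps>0$. Assume that $\lambda(|\langle a,s\rangle|>R)\le\eps$ for every $s\in\{-1,1\}^N$. Then, for all $v_1,\dots,v_N$ in the unit ball of a Hilbert space,
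\[
\lambda\Big(\Big\|\sum_ja_jv_j\Big\|>5R\eps^{-1/4}\Big)\le6\sqrt\eps .
\]
\end{lem}

\begin{proof}
Replacing $a$ by $a\indi{\{|a|\le m\}}$ and letting $m\to\infty$, we may assume that $a$ is bounded. The non-negative symmetric $N\times N$ matrices with diagonal entries at most $1$ form a compact convex set. Let $G$ maximize $\int\log(R^2+a^\top Ga)\,d\lambda$ over this set, and put $S=(R^2+a^\top Ga)^{1/2}$. Differentiating along the segment from $G$ to any other element $G'$ of the set, we get $\int(R^2+a^\top G'a)S^{-2}d\lambda\le1$. We take for $G'$ the Gram matrix of the $v_j$, and then $ss^\top$:
\begin{equation}\label{eq: first order}
\int\frac{\|\sum_ja_jv_j\|^2}{S^2}\,d\lambda\le1,\qquad\int\frac{\langle a,s\rangle^2}{S^2}\,d\lambda\le1\quad\text{for all }s\in\{-1,1\}^N .
\end{equation}

We now bound the measure of $B=\{S>5R\}$. The matrix $G$ is the Gram matrix of some vectors $u_j$ of norm at most $1$. On $B$, we have $\|\sum_ja_ju_j\|\ge S-R\ge\frac45S$. Grothendieck's inequality, with the coefficients $a_j\indi B/S$, gives
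\[
\frac45\lambda(B)\le2\max_s\int_B\frac{|\langle a,s\rangle|}S\,d\lambda\le2\Big(\frac{\lambda(B)}5+\sqrt\eps\Big).
\]
For the last step, the integrand is at most $1/5$ where $|\langle a,s\rangle|\le R$. On the remaining set, which has measure at most $\eps$, we used the Cauchy--Schwarz inequality and \eqref{eq: first order}. Hence $\lambda(B)\le5\sqrt\eps$.

Outside $B$, the event in the statement implies $\|\sum_ja_jv_j\|^2/S^2>\eps^{-1/2}$. By \eqref{eq: first order} and Markov's inequality, this has measure at most $\sqrt\eps$.
\end{proof}

\subsection{Differentiation of Hilbert-valued maps}

\begin{lem}\label{lem: diff}
Let $(F_k)$ be a countable family of maps from $\Theta$ to Hilbert spaces, and let $\varrho(\theta,\eta)=\sup_k\|F_k(\theta)-F_k(\eta)\|$. At almost every $\theta$ such that $\sup_{\eta\ne\theta}\varrho(\theta,\eta)/|\eta-\theta|<\infty$, all the $F_k$ are Fr\'echet differentiable and, if $d=1$,
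\begin{equation}\label{eq: metric diff}
\varrho(\theta+h,\theta+h')=|h-h'|\,\sup_k\|F_k'(\theta)\|+o(|h|+|h'|).
\end{equation}
\end{lem}

\begin{proof}
It is enough to fix an integer $L$ and to work on
\[
K=\{\theta\in\Theta:\ \varrho(\theta,\eta)\le L|\theta-\eta|\text{ for all }\eta\in\Theta\}.
\]
By the triangle inequality, $K$ is closed in $\Theta$. Extend each $F_k|_K$ to an $L$-Lipschitz map $\overline F_k$ on $\R^d$. Comparing both maps with their common value at a point of $K$, we get $\|F_k(\eta)-\overline F_k(\eta)\|\le2L\,\mathrm{dist}(\eta,K)$ for all $\eta\in\Theta$. If $\theta\in K$ is a density point of $K$, this is $o(|\eta-\theta|)$, uniformly in $k$. We may therefore replace $F_k$ by $\overline F_k$ in both claims. The first one is then Rademacher's theorem.

Let $d=1$ and $g=\sup_k\|\overline F_k'\|\le L$. For every $k$,
\[
\|\overline F_k(\theta+h)-\overline F_k(\theta+h')\|\le\Big|\int_{\theta+h}^{\theta+h'}g\Big| .
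\]
This gives the upper bound in \eqref{eq: metric diff} at every Lebesgue point $\theta$ of $g$. The lower bound follows from the differentiability of $\overline F_k$ at $\theta$, for an index $k$ such that $\|\overline F_k'(\theta)\|$ is arbitrarily close to $g(\theta)$.
\end{proof}

\section{Proof of main results}\label{s: proofs}

Since $L^1(\nu)$ is separable, there is a countable set $D=\{\eta_1,\eta_2,\dots\}\subset\Theta$ such that $\{(\eta,p_\eta):\eta\in D\}$ is dense in $\{(\eta,p_\eta):\eta\in\Theta\}\subset\Theta\times L^1(\nu)$. Consider a quantity which depends continuously on $(\eta,p_\eta)$. Its supremum over an open set of values of $\eta$ can be restricted to $D$. This applies to $\cM v$ and $\Lambda_Q$, and it ensures the measurability of the functions and sets defined below.

\subsection{Proof of Proposition \ref{prop: max}}\label{ss: proof max}

The operator $\cM$ is sublinear. If $P_\theta v_k\to P_\theta v$ for every $\theta$, then $\cM v\le\liminf_k\cM v_k$, and Fatou's lemma gives
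\begin{equation}\label{eq: Fatou}
\lambda(\cM v>R)\le\liminf_k\lambda(\cM v_k>R).
\end{equation}
Since $\theta\mapsto P_\theta(A)$ is bounded, $\cM\indi A$ is finite wherever this map is differentiable. By (i), it is finite almost everywhere. We fix $\eps>0$.

\medskip\noindent\textbf{Step 1: small events.} Modulo $\nu$-null sets, the events form a complete metric space for the distance $\nu(A\triangle A')$. This space is the union, over the integers $R$, of the sets $\{A:\lambda(\cM\indi A>R)\le\eps\}$, which are closed by \eqref{eq: Fatou}. By Baire's theorem, used here as in \cite{Sak}, one of them contains a closed ball. Let $R_0$ be its index, and let $A_0$ and $\delta\in(0,1)$ be the centre and the radius of the ball. Writing $\indi A=\indi{A_0\cup A}-\indi{A_0\setminus A}$, we obtain
\begin{equation}\label{eq: small}
\nu(A)\le\delta\quad\Longrightarrow\quad\lambda(\cM\indi A>2R_0)\le2\eps .
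\end{equation}

\medskip\noindent\textbf{Step 2: all events.} Split $\cX$ into an atomless part $\cX_0$, a finite union of atoms $\cX_1$, and a remainder $\cX_2$ with $\nu(\cX_2)\le\delta$.

Let $A\subset\cX_0$. By Lyapunov's theorem, there are events $A_k\subset A$ with $\nu(A_k)=\delta\nu(A)$ and $P_{\eta_i}(A_k)=\delta P_{\eta_i}(A)$ for $i\le k$. By the choice of $D$, we have $P_\theta(A_k)\to\delta P_\theta(A)$ for every $\theta$. Then \eqref{eq: Fatou} and \eqref{eq: small} give $\lambda(\cM\indi A>2R_0/\delta)\le2\eps$.

Up to null sets, $\cX_1$ contains finitely many events. So there is $R_1$ such that $\lambda(\cM\indi A>R_1)\le\eps$ for all of them. The events contained in $\cX_2$ are covered by \eqref{eq: small}. With $R=2R_0/\delta+R_1+2R_0$, we conclude that
\begin{equation}\label{eq: all events}
\lambda(\cM\indi A>R)\le5\eps\qquad\text{for every event }A .
\end{equation}

\medskip\noindent\textbf{Step 3: Hilbert-valued maps.} Let $v=\sum_{j=1}^Nv_j\indi{A_j}$, where $(A_j)$ is a partition of $\cX$ and $\|v_j\|\le1$. Fix $m\ge1$. For $\theta\notin D$, let $\eta(\theta)$ be the first maximizer of $\|P_\eta v-P_\theta v\|/|\eta-\theta|$ among $\eta_1,\dots,\eta_m$, and set
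\[
a_j(\theta)=\frac{P_{\eta(\theta)}(A_j)-P_\theta(A_j)}{|\eta(\theta)-\theta|}.
\]
We put $a=0$ on the null set $D$. Let $s\in\{-1,1\}^N$, and let $A$ be the union of the $A_j$ with $s_j=1$. As $\sum_ja_j=0$, we have $|\langle a,s\rangle|\le2\cM\indi A$. By \eqref{eq: all events}, Lemma \ref{lem: Groth} applies with the parameters $2R$ and $5\eps$. Moreover, $\|\sum_ja_jv_j\|$ increases to $\cM v$ outside $D$ as $m\to\infty$. Therefore
\begin{equation}\label{eq: max final}
\lambda\big(\cM v>10R(5\eps)^{-1/4}\big)\le6\sqrt{5\eps}.
\end{equation}
Any measurable map into the unit ball of a separable Hilbert space is a pointwise limit of such simple maps. By dominated convergence and \eqref{eq: Fatou}, it also satisfies \eqref{eq: max final}. Since $R$ does not depend on $v$ and $\eps$ is arbitrary, the proposition is proved.\qed

\subsection{Proof of Theorem \ref{thm: eff}}\label{ss: proof eff}

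We begin with a finite-difference variant of the van Trees inequality \cite{GL}, which requires no differentiability.

\begin{lem}\label{lem: vT}
Let $\phi\ge0$ be Lipschitz with compact support in $\R$ and $\int\phi^2=1$. Let $(\PP_t)$ be a dominated family indexed by $\{\phi>0\}$, with jointly measurable densities. For an estimator $\widehat t$, set $\cR=\int\E_t[(\widehat t-t)^2]\phi(t)^2dt$. Then, for any $\delta>0$,
\[
1\le(2\sqrt\cR+\delta)^2\Big(\int\phi'^2+\int\phi(t)\phi(t+\delta)\frac{H^2(\PP_t,\PP_{t+\delta})}{\delta^2}\,dt\Big).
\]
\end{lem}

\begin{proof}
We may assume that $\cR<\infty$. Let $\Pi=\phi(t)^2dt\,\PP_t(dz)$ and $\Pi'=\phi(t+\delta)^2dt\,\PP_{t+\delta}(dz)$, and put $Y=\widehat t(z)-t$. The law of $Y$ under $\Pi'$ is that of $Y+\delta$ under $\Pi$. By the Cauchy--Schwarz inequality,
\[
\delta=\int Y(\sqrt{d\Pi'}+\sqrt{d\Pi})(\sqrt{d\Pi'}-\sqrt{d\Pi})\le(2\sqrt\cR+\delta)H(\Pi,\Pi').
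\]
Moreover, $H^2(\Pi,\Pi')=\int(\phi(t+\delta)-\phi(t))^2dt+\int\phi(t)\phi(t+\delta)H^2(\PP_t,\PP_{t+\delta})dt$, and the first term is at most $\delta^2\int\phi'^2$.
\end{proof}

\subsubsection{Proof of Point 3}

For each pair of points of $D$, choose a sequence of mechanisms approaching the supremum that defines $\rho_\alpha$. Add a countable family whose Fisher informations have supremum $\cJ_\alpha$, and enumerate all these mechanisms as $(Q_k)$. Then $\sup_k\cI_\theta(Q_k\circ\cP)=\cJ_\alpha(\theta)$ almost everywhere. By \eqref{eq: rho TV} and the triangle inequality, $H(QP_\theta,QP_\eta)$ is a Lipschitz function of $(p_\theta,p_\eta)$, uniformly in $Q$. It follows that $\rho_\alpha(\theta,\eta)=2\sup_kH(Q_kP_\theta,Q_kP_\eta)$ for all $\theta,\eta$.

Let $F_k(\theta)$ be twice the square root of the density of $Q_kP_\theta$, so that $\|F_k'(\theta)\|^2=\cI_\theta(Q_k\circ\cP)$. The hypothesis of Lemma \ref{lem: diff} holds on $\Theta_0$, by \eqref{eq: rho TV} and the boundedness of $\rho_\alpha$. For almost every $\theta\in\Theta_0$, we obtain
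\begin{equation}\label{eq: rho expansion}
\rho_\alpha(\theta+h,\theta+h')=\sqrt{\cJ_\alpha(\theta)}\,|h-h'|+o(|h|+|h'|).
\end{equation}
We apply the same lemma to the maps $\theta\mapsto2P_\theta(A)$, where $A$ ranges over a countable generating algebra. In this case $\varrho(\theta,\eta)=\|p_\theta-p_\eta\|_1$, and we get the existence of $V(\theta)$. The bounds in \eqref{eq: formula} follow from \eqref{eq: rho TV}.\qed

\subsubsection{Proof of Point 2}

Let $\theta$ satisfy \eqref{eq: rho expansion}, and write $\eta=\theta+t/\sqrt n$ with $|t|\le c$. Let $\widehat t$ be the projection of $\sqrt n(\widehat\theta_n-\theta)$ on $[-c,c]$. Then $(\widehat t-t)^2\le n(\widehat\theta_n-\eta)^2\wedge4c^2$. We take $\phi(t)=c^{-1/2}\cos(\pi t/2c)$ on $[-c,c]$, for which $\int\phi'^2=\pi^2/4c^2$. For fixed $\delta$, \eqref{eq: SI} and \eqref{eq: rho expansion} give
\[
H^2\big(\PP_{\theta+t/\sqrt n},\PP_{\theta+(t+\delta)/\sqrt n}\big)\le\tfrac14\cJ_\alpha(\theta)\delta^2+o(1),
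\]
uniformly in $t,t+\delta\in[-c,c]$. Let $\ell$ be the left-hand side of \eqref{eq: LAM}. Since $\int\phi(t)\phi(t+\delta)dt\le1$, Lemma \ref{lem: vT} yields $4\le(2\sqrt\ell+\delta)^2(\pi^2/c^2+\cJ_\alpha(\theta))$. We conclude by letting $\delta\to0$.\qed

\subsubsection{Proof of Point 1}

\noindent\textbf{Step 1: a countable family of moment equations.} Take countably many mechanisms whose informations have supremum $\cJ_\alpha$. For each of them, take a countable set of bounded functions which is dense in $L^2(\mu)$, and hence in every $L^2(QP_\theta)$. Enumerate the resulting pairs as $(Q_k,g_k)$, and set
\[
b_k(\theta)=\int g_k\,d(Q_kP_\theta),\qquad\sigma_k(\theta)^2=\frac{\Var_{Q_kP_\theta}(g_k)}{b_k'(\theta)^2},
\]
with $\sigma_k(\theta)=\infty$ if $b_k'(\theta)=0$. By Theorem \ref{thm: reg}, all the models $Q_k\circ\cP$ are DQM outside a common null set, and $b_k'(\theta)$ is the covariance of $g_k$ with the score. By the Cauchy--Schwarz inequality and the approximation of the score by the functions $g_k$, we have $\inf_k\sigma_k=\cJ_\alpha^{-1/2}$ almost everywhere. Let $\Theta_+$ be the set where these properties hold and $\cJ_\alpha>0$.

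\medskip\noindent\textbf{Step 2: a nearly efficient procedure.} Fix $\eps>0$. For integers $k,N\ge1$ and $i\in\mathbb Z$, consider the set of $\theta\in\Theta_+\cap[\frac iN,\frac{i+1}N)$ such that $\sigma_k(\theta)\le\cJ_\alpha(\theta)^{-1/2}+\eps$ and
\begin{equation}\label{eq: lower Lip}
|b_k(\eta)-b_k(\theta)|\ge|\eta-\theta|/N\qquad\text{for all }\eta\in\Theta\text{ with }|\eta-\theta|<1/N .
\end{equation}
These countably many sets cover $\Theta_+$. By inner regularity and Lusin's theorem, there are disjoint compact sets $K_1,\dots,K_m$ with the following properties. Each $K_l$ lies in one of the above sets, whose first index we call $k(l)$. The map $\theta\mapsto p_\theta\in L^1(\nu)$ is continuous on each $K_l$. Finally, $\lambda(\Theta_+\setminus\bigcup_lK_l)\le\eps$.

If $l\ne l'$, any pair $(\theta,\eta)\in K_l\times K_{l'}$ satisfies $P_\theta(A)\ne P_\eta(A)$ for some event $A$, and this is an open condition on the pair. By compactness, there are events $A_1,\dots,A_s$ such that $\Phi(\theta)=(P_\theta(A_i))_{i\le s}$ maps the $K_l$ onto disjoint compact sets.

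In the first round, $s$ groups of $\lfloor\sqrt n\rfloor$ individuals use $Q^{A_1},\dots,Q^{A_s}$. By \eqref{eq: QA}, this gives an unbiased estimator of $\Phi(\theta)$, whose variance tends to zero. We select the index $l$ for which $\Phi(K_l)$ is closest to this estimator. In the second round, the other individuals use $Q_{k(l)}$. Let $\overline g_n$ be the mean of $g_{k(l)}$ over their outputs. We define $\widehat\theta_n$ as the smallest minimizer of $|b_{k(l)}(\eta)-\overline g_n|$ over $\eta\in K_l$.

Let $\theta\in K_l$ be a density point of $K_l$ at which $\Phi:\Theta\to\R^s$ is continuous. By condition (i) of Theorem \ref{thm: reg}, almost every point of $K_l$ is of this kind. We work under $\PP_{\theta_n}$, with $\theta_n=\theta+O(n^{-1/2})$. The first round selects $l$ with probability tending to one. We condition on this event and omit the index $k(l)$. As $g$ is bounded and $QP_{\theta_n}\to QP_\theta$ in total variation, the central limit theorem for triangular arrays gives
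\begin{equation}\label{eq: CLT}
\sqrt n\,(\overline g_n-b(\theta_n))\xrightarrow{\ \mathcal L\ }\cN\big(0,\Var_{QP_\theta}(g)\big).
\end{equation}
Put $\zeta_n=\theta+(\overline g_n-b(\theta))/b'(\theta)$. Since $b$ is differentiable at $\theta$, \eqref{eq: CLT} shows that $\sqrt n(\zeta_n-\theta_n)$ converges in law to $\cN(0,\sigma(\theta)^2)$.

Because $\theta$ is a density point, $K_l$ contains a point within distance $o_P(n^{-1/2})$ of $\zeta_n$. At this point, the value of $b$ is $\overline g_n+o_P(n^{-1/2})$. By the definition of the estimator, it follows that
\[
b(\widehat\theta_n)=\overline g_n+o_P(n^{-1/2})=b(\theta)+O_P(n^{-1/2}).
\]
From \eqref{eq: lower Lip}, we deduce that $\widehat\theta_n-\theta=O_P(n^{-1/2})$. Using once more the differentiability of $b$ at $\theta$, we get $\widehat\theta_n=\zeta_n+o_P(n^{-1/2})$. Thus $\sqrt n(\widehat\theta_n-\theta_n)$ converges in law to $\cN(0,\sigma(\theta)^2)$, where $|\sigma(\theta)-\cJ_\alpha(\theta)^{-1/2}|\le\eps$.

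\medskip\noindent\textbf{Step 3: diagonal argument.} Let $\beta$ be the bounded Lipschitz distance between laws on $\R$. For the procedure of Step 2 with $\eps=2^{-j}$, and for $\theta\in\Theta_+$, set
\[
\Delta_{j,n}(\theta)=\sup_{|\eta-\theta|<j/\sqrt n}\beta\Big(\text{law of }\sqrt n(\widehat\theta_n-\eta)\text{ under }\PP_\eta,\ \cN(0,\cJ_\alpha(\theta)^{-1})\Big).
\]
The sequence $\theta_n$ in Step 2 was arbitrary. Hence $\limsup_n\Delta_{j,n}\le2^{-j}$ on $\Theta_+$, outside a set of measure at most $2^{-j}$. We can therefore choose increasing integers $N_j$ such that
\[
\lambda\Big(\theta\in\Theta_+:\ \sup_{n\ge N_j}\Delta_{j,n}(\theta)>2^{1-j}\Big)\le2^{1-j}.
\]
For $N_j\le n<N_{j+1}$, we use the procedure of index $j(n)=j$. By the Borel--Cantelli lemma, $\Delta_{j(n),n}(\theta)\to0$ for almost every $\theta\in\Theta_+$. Since $j(n)\to\infty$, this proves Point 1.\qed

\subsection{Proof of Theorem \ref{thm: unif}}\label{ss: proof unif}

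We use the parameter $t=\log\theta$, and we set $T=\log(b/a)$.

\subsubsection{Two bounds on the information}

Let $Q\in\cQ_\alpha$ be represented as in Lemma \ref{lem: repr}, and write
\[
w=\mu(\cZ),\qquad y_t=r_{e^t},\qquad m_t=\widetilde p_{e^t}=e^{-t}\int_0^{e^t}r_x\,dx .
\]
The functions $y_t$ and $m_t$ take values in $[1,e^\alpha]$ and have $\mu$-integral $1$. For each $z$, the map $t\mapsto m_t(z)$ is Lipschitz, with derivative $y_t(z)-m_t(z)$ almost everywhere. Define
\[
i_Q(t)=\int\frac{(y_t-m_t)^2}{m_t}\,d\mu=\int\frac{y_t^2}{m_t}\,d\mu-1 .
\]
By the Cauchy--Schwarz inequality and Fubini's theorem,
\begin{equation}\label{eq: H unif}
4H^2(QP_{e^t},QP_{e^{t+\delta}})\le\delta\int_t^{t+\delta}i_Q .
\end{equation}
Under the probability $m_t\mu$, the ratio $y_t/m_t$ lies in $[e^{-\alpha},e^\alpha]$, and it has mean $1$ and variance $i_Q(t)$. This gives the pointwise bound
\begin{equation}\label{eq: pointwise}
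i_Q(t)\le(e^\alpha-1)(1-e^{-\alpha})=\kappa_\alpha ,
\end{equation}
in which $\kappa_\alpha$ is the constant of the $\chi^2$ bounds of \cite{AZ}.

We now show that a single mechanism cannot stay close to this bound over a long range. Let $\ell(t)=\int\log m_t\,d\mu$. This function is Lipschitz, and $\ell'(t)=\int(y_t/m_t)\,d\mu-w$ almost everywhere. We have $y_t^2\le(1+e^\alpha)y_t-e^\alpha$, and the Cauchy--Schwarz inequality gives $\int m_t^{-1}d\mu\ge w^2$. Hence, for almost every $t$,
\begin{equation}\label{eq: balance}
i_Q(t)\le(1+e^\alpha)(w+\ell'(t))-e^\alpha w^2-1\le\frac{\kappa_\alpha}4+(1+e^\alpha)\ell'(t),
\end{equation}
where we maximized over $w$ in the last step.

Under the probability $\mu/w$, the variable $\log m_t$ lies in $[0,\alpha]$, and its exponential has mean $1/w$. Jensen's inequality and Hoeffding's lemma give $0\le\log(1/w)-\ell(t)/w\le\alpha^2/8$. As $w\le1$ and $\alpha^2\le4\sinh^2(\alpha/2)=\kappa_\alpha$, the function $\ell$ stays within $\kappa_\alpha/16$ of a constant. Take $\phi(t)=\sqrt{2/T}\,\sin(\pi(t-\log a)/T)$ on $[\log a,\log b]$, so that $\int|(\phi^2)'|=4/T$. An integration by parts yields $\int\phi^2\ell'\le\kappa_\alpha/4T$. With \eqref{eq: balance}, we obtain
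\begin{equation}\label{eq: integrated}
\int\phi^2\,i_Q\le\frac{\kappa_\alpha}4\Big(1+\frac{1+e^\alpha}T\Big).
\end{equation}

\subsubsection{Optimal information and lower bounds on the risk}

From \eqref{eq: H unif} and \eqref{eq: pointwise}, we have $\rho_\alpha(e^t,e^{t+\delta})^2\le\kappa_\alpha\delta^2$, and thus $\cJ_\alpha(\theta)\le\kappa_\alpha/\theta^2$. Conversely, for rational $c<\theta$, the output of $Q^{(c,\infty)}$ is a Bernoulli variable with parameter $q=(1+e^\alpha)^{-1}+\tau_\alpha(1-c/\theta)$. Its Fisher information is $\tau_\alpha^2c^2\theta^{-4}/(q(1-q))$, which tends to $\kappa_\alpha/\theta^2$ as $c\uparrow\theta$. This identifies $\cJ_\alpha$.

We apply Lemma \ref{lem: vT} with the function $\phi$ above, and we let $\delta\to0$. In the sequentially interactive case, \eqref{eq: SI} shows that the Bayes risk is at least $(4\int\phi'^2+n\kappa_\alpha)^{-1}$. In the non-interactive case, \eqref{eq: NI}, \eqref{eq: H unif} and dominated convergence show that it is at least $(4\int\phi'^2+n\int\phi^2i_{\overline Q})^{-1}$. Together with \eqref{eq: integrated}, this proves both lower bounds.

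\subsubsection{Upper bounds on the risk}

All estimates below are uniform in $t\in[\log a,\log b]$. In both procedures, the first $n_1=\lceil n^{2/3}\rceil$ individuals use $Q^{(0,a)}$. Since $P_\theta((0,a))=ae^{-t}$, formula \eqref{eq: QA} gives an unbiased estimator of $ae^{-t}$. We project it on $[a/b,1]$ and solve for $t$. By Hoeffding's inequality, the resulting estimator $\widetilde t\in[\log a,\log b]$ satisfies, for some $c_0>0$,
\begin{equation}\label{eq: pilot}
\PP_\theta(|\widetilde t-t|>u)\le2\exp(-c_0n^{2/3}u^2),\qquad u>0 .
\end{equation}

\medskip\noindent\textbf{With interaction.} Let $s=\widetilde t-n^{-3/10}$. The other individuals use $Q^{(e^s,\infty)}$, and $\overline Z$ is the mean of their outputs. We set $\widehat t=s+\tau_\alpha^{-1}(\overline Z-(1+e^\alpha)^{-1})$, which is bounded. By \eqref{eq: pilot}, we have $0\le t-s\le2n^{-3/10}$ outside an event of probability $o(1/n)$. For such a value of $s$, the conditional mean of $\widehat t$ is $s+1-e^{s-t}=t+O(n^{-3/5})$, and its conditional variance is
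\[
\frac{1+o(1)}{n\tau_\alpha^2}\cdot\frac{e^\alpha}{(1+e^\alpha)^2}=\frac{1+o(1)}{n\kappa_\alpha}.
\]
Hence $\limsup_n\cR_n^{\rm SI}\le1/\kappa_\alpha$.

\medskip\noindent\textbf{Without interaction.} The other individuals use the mechanism \eqref{eq: wheel}, which does not depend on $\widetilde t$. It is $\alpha$-LDP, and a direct computation gives $\int\gamma=1$ and $\int(\gamma-1)^2=\kappa_\alpha/4$. Since $U=t-\log X$ is a standard exponential variable, we have $Z=kt+Y_k$, where the law of $Y_k=W-kU\pmod1$ does not depend on $t$.

Let $\psi$ be a smooth function on $\R/\mathbb Z$ with $\int\psi=0$ and $\int\psi\gamma>0$, and put $\Psi(u)=\E[\psi(Y_k+ku)]$. An integration by parts with respect to $U$ gives
\[
\Psi'(0)=\E[k\psi'(W-kU)]=\E[\psi(W)]-\E[\psi(Y_k)].
\]
As $k\to\infty$, the nonconstant Fourier coefficients of the law of $Y_k$ tend to zero, so $Y_k$ converges in law to the uniform distribution. Therefore
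\[
\sigma^2:=\frac{\Var(\psi(Y_k))}{\Psi'(0)^2}\xrightarrow[k\to\infty]{}\frac{\int\psi^2}{\big(\int\psi(\gamma-1)\big)^2}.
\]
The right-hand side tends to $4/\kappa_\alpha$ when $\psi\to\gamma-1$ in $L^2$. Given $\eps>0$, we fix $\psi$ and then $k$ such that $\sigma^2\le4/\kappa_\alpha+\eps$. We define
\[
\widehat t=\widetilde t+\frac1{\Psi'(0)}\Big(\frac1{n-n_1}\sum_{i>n_1}\psi(Z_i-k\widetilde t\,)-\Psi(0)\Big).
\]
Conditionally on $\widetilde t$, the mean of $\widehat t$ is $\widetilde t+(\Psi(t-\widetilde t\,)-\Psi(0))/\Psi'(0)=t+O(|\widetilde t-t|^2)$, and its variance is $(\sigma^2+O(|\widetilde t-t|))/(n-n_1)$. By \eqref{eq: pilot}, $\E_\theta|\widetilde t-t|^4=O(n^{-4/3})$. We deduce that $n\E_\theta[(\widehat t-t)^2]\to\sigma^2$ uniformly in $t$. Since $\eps$ is arbitrary, $\limsup_n\cR_n^{\rm NI}\le4/\kappa_\alpha$.\qed

\end{appendices}

\end{document}
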